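# Parallelizable Rational RNNs Are Stacks of Linear Dynamical Systems over an Input-Free Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system (LDS) runs on $T$ inputs in parallel depth $O(\log T)$, even if its matrices depend on the input. So does a stack of LDS with pointwise nonlinearities between the layers. We prove a converse for exact evaluation by arithmetic circuits. It covers every RNN with rational update and output maps, whatever the number of states and however the inputs enter. Our first result is structural. If such an RNN can be run from a variable initial state in sublinear depth, then after a constant warm-up it is a stack of input-dependent LDS, driven by the inputs and by one input-free signal. For reachable RNNs, that signal is unnecessary. Our second result is a gap: the optimal depth is either $O(\log T)$ or $\Theta(T)$. For RNNs that are not reachable, the gap uses a recent theorem of Hu on degree growth.

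## 1. Introduction

The update $s_{t+1}=As_t+Bx_t$ of an LDS is an affine map, and affine maps are closed under composition. All the states can therefore be computed by a parallel scan (Blelloch, 1990; Martin & Cundy, 2018). Kaul (2019) proposed LDS as the primitive from which to build more complex RNNs, and asked how nonlinearities could be added without losing their advantages. One way is to stack LDS, letting each layer set the coefficients of the next (Kaul, 2020). Some nonlinear RNNs are such stacks in disguise. In the recurrence
$$y_{t+1}=y_t^2/y_{t-1}+x_ty_t,$$
the ratio $\rho_t=y_t/y_{t-1}$ obeys $\rho_{t+1}=\rho_t+x_t$, and $y_{t+1}=\rho_{t+1}y_t$. Two scans compute it.

Could some unrelated kind of recurrence be just as parallel? Kung (1976) showed that a scalar first-order rational recurrence of degree above one needs linear depth. As the example shows, this criterion fails with two states. Merrill et al. (2026) construct nonlinear RNNs that are hard to parallelize under complexity conjectures, but do not classify the easy ones. In algebraic dynamics, Diller & Favre (2001) classify the birational surface maps whose degrees grow slowly, and Hu (2026) rules out growth between polynomial and exponential in every dimension. Both concern a single map without inputs. For recurrences with freely varying coefficients, a link between slow growth and linearizability has been observed in particular families (Ramani et al., 2000).

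### 1.1. Our Contributions

We answer the question for all rational RNNs. Let $\Delta(T)$ be the least depth of an arithmetic circuit that computes the outputs up to time $T$ from the initial state and the inputs. Section 2 defines the remaining terms.

**Theorem 1.** *For every rational RNN with $n$ states, one of the following holds.*

1. *There is $c>0$ such that $\Delta(T)\ge cT$ for all large $T$.*
2. *After a constant warm-up, the RNN is computed by a stack of at most $2n+2$ input-dependent LDS over an input-free signal of zero algebraic entropy. If the RNN is reachable, the signal may be omitted.*

The lower bound is unconditional and allows circuits of any size. A single scalar input is covered, and the update need not be invertible.

**Theorem 2.** *In the second case, $\Delta(T)=O(\log T)$. The circuits have size $O(T)$ if the RNN is reachable, and polynomial size otherwise. Hence every rational RNN has depth $O(\log T)$ or $\Theta(T)$.*

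Only the non-reachable part of Theorem 2 relies on the preprint of Hu (2026).

The proof studies the vector fields obtained by perturbing past inputs, a device of Jakubczyk & Sontag (1990). Cartan's classification leaves two possibilities for the Lie algebra they generate. In the first, a finite-dimensional quotient yields a linear layer. In the second, the inputs can repeatedly stretch and fold the state space, which doubles the degree each time.

Lie algebras have been used to study cascades by Krener (1977) and Heo et al. (2026), and Cartan's classification to prove irreducibility of a differential equation by Casale (2008). Our folding argument is an algebraic version of the horseshoe near a homoclinic tangency (Gavrilov & Shilnikov, 1972), in the style of an anti-integrable limit (Aubry & Abramovici, 1990).

## 2. Rational RNNs and Stacks

A *rational RNN* has states $s_t\in\mathbb C^n$, inputs $x_t\in U=\mathbb C^d$, and equations
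$$s_{t+1}=f(s_t,x_t),\qquad y_t=g(s_t,x_t).\tag{1}$$
Here $f$ and $g$ are rational, and no denominator vanishes identically when (1) is unrolled.

Circuits use constants and binary gates $+,-,\times,\div$. Equality of outputs means equality of rational functions of $s_0,x_0,x_1,\dots$. For real RNNs, comparison and ReLU gates do not lower the depth, since all comparisons have fixed outcomes on some open set.

**Definition 1 (Reachability).** *The RNN is reachable if, for some $N$ and generic $s_0$, the states $s_N$ attained by varying the inputs are dense in $\mathbb C^n$.*

For an LDS this is the usual notion.

**Definition 2 (Stack).** *An input-free signal is an orbit $\alpha_{t+1}=\varphi(\alpha_t)$ of a dominant rational self-map of a variety. A stack over it is a finite sequence of layers*
$$h^{(i)}_{t+1}=A^{(i)}_th^{(i)}_t+B^{(i)}_tx_t,$$
*where $A^{(i)}_t$ and $B^{(i)}_t$ are fixed rational functions of $\alpha_t,x_t,h^{(1)}_t,\dots,h^{(i-1)}_t$. Its output is a fixed rational function of $\alpha_t$, $x_t$ and the $h^{(i)}_t$. It computes (1) after a warm-up $t_0$ if it outputs $y_t$ for all $t\ge t_0$, when initialized at time $t_0$ by rational functions of $s_0,x_0,\dots,x_{t_0-1}$.*

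### 2.1. Degrees

Fix a countable algebraically closed field $k\subset\mathbb C$ containing the coefficients of $f$ and $g$. *Generic* means generic over $k$ unless another field is named. *General* means outside a proper Zariski closed set. The letter $C$ denotes constants independent of $T$.

The *degree* of a rational map between affine varieties is the degree of the closure of its graph. We use three standard consequences of Bézout's inequality (Fulton, 1998).

- **(B1)** On an $r$-dimensional variety of degree $\delta$, a system of $r$ equations of bounded degree has at most $C\delta$ isolated solutions at smooth points, counted with multiplicity.
- **(B2)** The degree of a map grows by at most a constant factor if we compose it with fixed maps, pass to a fixed quotient, or lift it to a fixed generically finite cover. Indeed, the new graph is a projection of a component of an intersection with a fixed variety.
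- **(B3)** A bounded number of rational functions of degree $D$, in a bounded number of variables, have an image of degree at most $CD^C$.

A map $\varphi$ has *zero algebraic entropy* if $\frac1T\log\deg\varphi^T\to0$ (Bellon & Viallet, 1999). It suffices that this hold along a subsequence, because the first dynamical degree exists as a limit (Dinh & Sibony, 2005).

Call a nondecreasing sequence $D(T)$ *slow* if $\liminf\frac1T\log D(T)=0$. From now on, $D(T)\geq 1$ is the least common bound on the degrees of the numerators and denominators of $y_0,\dots,y_T$. As in Kung (1976), $D(T)\le2^{\Delta(T)}$. So if the first case of Theorem 1 fails, $D$ is slow. **We assume this for the rest of the proof of Theorem 1.**

### 2.2. Reachability and Observability

We begin by normalizing the state space. Let $X$ be an irreducible affine variety and $f:X\times U\dashrightarrow X$ a dominant map. Write $F_T(s,x)$ for the $T$-step map, $L=k(X)$ for the function field, and
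$$\sigma:L\to L(x),\qquad\sigma(a)=a\circ f.$$
A subfield $M\subset L$ is *invariant* if $\sigma(M)\subset M(x)$.

**Lemma 1.** *After a constant warm-up, the outputs are produced by such a system, started from a generic state, with the following properties.*

*(a) The sequence $\delta(T)=\max_{t\le T}\deg F_t(\cdot,x)$, for generic $x$, is slow.*

*(b) Some coordinates store the last $m$ inputs. If $\mathcal W$ is the field they generate, then $\sigma(L)$ and $\mathcal W(x)$ together generate $L(x)$.*

*(c) There are a subfield $\mathcal A$ with $\sigma(\mathcal A)\subset\mathcal A$ and an integer $N$ such that, for generic $(s,x)$,*
$$\operatorname{trdeg}_{k(s)}k(s,F_N(s,x))\ge\dim X-\operatorname{trdeg}_k\mathcal A .$$
*If the RNN is reachable, then $\mathcal A=k$.*

*Proof.* The closures of the images of $s_t$ form a decreasing chain of irreducible varieties. The chain stabilizes, and the update is dominant on its last member. Restrict to that member.

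Next, keep only the field $L'$ generated by the functions $s\mapsto y_t(s,\xi)$, where $\xi$ ranges over input sequences with entries in $k$. Finitely many of these functions generate $L'$, and we take them as coordinates. A rational function of $x$ whose general specializations lie in $L'$ belongs to $L'(x)$, since the coefficients of its numerator and denominator solve linear equations over $L'$. Thus $L'$ is invariant and $g\in L'(x)$.

Let $I(x_1,\dots,x_m)$ be the closure of the image of this system's $m$-step map, for generic inputs. It is irreducible and contains $I(x_0,\dots,x_m)$. Choose $m$ so that their dimensions agree. Then the two are equal, and the update with input $x_m$ is a dominant, generically finite map
$$I(x_0,\dots,x_{m-1})\dashrightarrow I(x_1,\dots,x_m).\tag{2}$$
Append the last $m$ inputs to the state. This defines $X$.

For (a), the graph of $F_T(\cdot,x)$ is parametrized by $s_0$ and the warm-up inputs. Its coordinates are inputs or specializations of outputs. So (B3) gives $\delta(T)\le C\,D(T+C)^C$.

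For (b), suppose (2) has $e$ sheets. Then $T$ steps have $e^T$ sheets, so $e^T\le\delta(T)$. Hence $e=1$, which is (b).

For (c), let $\mathcal A$ consist of all $a\in L$ such that every $a\circ F_t$ is independent of the inputs. This is a version of the field of autonomous elements of Aranda-Bricaire et al. (1996). It satisfies $\sigma(\mathcal A)\subset\mathcal A$, and it equals $k$ for a reachable RNN.

Let $R_T(s)$ be the closure of the set reached in $T$ steps from a generic $s$. It is irreducible, and $R_T(F_t(s,x))\subset R_{T+t}(s)$. Its dimension is therefore constant from some $T=N$ on, and
$$R_N(F_t(s,x))=R_{N+t}(s)\quad\text{for all }t.$$
The right side does not involve $x$, so the field of definition of $R_N(s)$ lies in $\mathcal A$. Since $R_N(s)$ contains the generic point $F_N(s,x)$ of $X$, we get $\dim X\le\operatorname{trdeg}\mathcal A+\dim R_N(s)$. ∎

The rest of the proof of Theorem 1 uses only this lemma. If a particular $s_0$ reaches a dense set, then the warm-up inputs alone parametrize $X$. In that case both theorems also hold with $s_0$ fixed.

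## 3. Extracting Linear Layers

Think of an invariant field $M$ as the information that the lower layers already compute. We show that one more LDS always computes more.

**Proposition 3.** *Let $M\ne L$ be an invariant field containing $\mathcal A$ and $\mathcal W$. There are $j\ge2$, a vector $a\in L^j$ with entries linearly independent over $M$, a matrix $A$ over $M(x)$, and a nonzero $\lambda\in L(x)$ such that*
$$\sigma(a)=\lambda Aa.\tag{3}$$
*The field $M'=M(a_2/a_1,\dots,a_j/a_1)$ is either transcendental over $M$ or equal to the algebraic closure of $M$ in $L$.*

### 3.1. Assembling the Stack

*Proof of Theorem 1.* The action of $\sigma$ on $\mathcal A$ defines the input-free signal. It has zero entropy by Lemma 1(a) and (B2), and it is trivial for reachable RNNs. The first layer is a shift register holding $m$ inputs. Together they compute generators of the invariant field $M=\mathcal A\mathcal W$.

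Suppose the layers built so far compute generators of $M\neq L$. Take $a$ and $A$ from Proposition 3. Add the layer $h_{t+1}=A_th_t$, initialized at the value of $a$. By (3), $h_t$ is always a nonzero multiple of $a(s_t)$. So the ratios of its entries complete a set of generators of $M'$, which is again invariant by (3).

The transcendence degree of $L$ over $\mathcal W$ is at most $n$, and two algebraic steps never occur consecutively. We therefore reach $L$ after at most $2n+1$ steps. The output belongs to $L(x)$. ∎

*Proof of Theorem 2.* Given the lower layers, the coefficients of a layer are computed for all times in constant depth. A scan then gives its states, in depth $O(\log T)$ and size $O(T)$. This settles the reachable case.

For the input-free signal, we use the following result of Hu (2026, Corollary 1.2). If the degrees of the iterates of a dominant rational self-map of a smooth complex projective variety grow subexponentially, then they are polynomially bounded. By (B2), each coordinate of $\alpha_t$ is thus a rational function of degree $t^{O(1)}$ in a fixed number of warm-up variables. Summing its monomials takes logarithmic depth and polynomial size.

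Finally, sequential evaluation always gives $\Delta(T)=O(T)$. ∎

### 3.2. Restricting to One Fiber

We turn to Proposition 3. Let $M'$ be the algebraic closure of $M$ in $L$. Then $M'(x)$ is the algebraic closure of $M(x)$ in $L(x)$, so it contains $\sigma(M')$. If $M'\ne M$, a basis of $M'$ over $M$ satisfies (3) with $\lambda=1$.

So assume that $M$ is algebraically closed in $L$. Choose affine models in which $M\subset L$ is a smooth coordinate projection $X\to\mathcal B$. We may take its fibers $Y_b$ to be irreducible, and they have positive dimension. The update descends to $\mathcal B$.

By Lemma 1(b), there is a dense open set of pairs $(b,x)$, defined over $k$, on which the update is regular at general points of $Y_b$ and maps $Y_b$ birationally to the next fiber. A *path* is an input sequence, with a starting point in $\mathcal B$, all of whose steps lie in this set.

Fix a generic $b\in\mathcal B(\mathbb C)$, and put $Y=Y_b$ and $K=\mathbb C(Y)$. Paths might never return to $b$, because the input-free signal cannot be steered. We close them up with field automorphisms. For $\tau\in\operatorname{Aut}(\mathbb C/k)$, a superscript $\tau$ denotes conjugation of coefficients, so $Y^\tau=Y_{\tau b}$. Conjugation preserves degrees.

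**Definition 3 (Family).** *A family of length $\ell\ge0$ consists of an automorphism $\tau$ and a smooth irreducible variety $W$ of length-$\ell$ paths from $b$ to $\tau b$.*

Each $u\in W$ gives a birational map $w_u:Y\dashrightarrow Y^\tau$, and hence an automorphism $a\mapsto a^\tau\circ w_u$ of the field $K$. It acts on constants by $\tau$. The product $WW'$ of two families follows a path in $W$ by a path in $(W')^\tau$. So these automorphisms form a monoid $\Sigma$. Let $\Gamma$ be the group it generates. The elements of length zero form the group $\operatorname{Aut}(\mathbb C/M)$, where $M$ is identified with $k(b)$.

**Lemma 2.**

*(a) Paths of length $\ell$ give maps of degree at most $C\delta(\ell)$.*

*(b) Some family is transitive: $u\mapsto w_u(s)$ is dominant for general $s\in Y$.*

*(c) A smooth projective model of $Y$ has first Betti number zero.*

*Proof.* (a) For a generic path, the graph is a component of a linear section of the graph of $F_\ell(\cdot,x)$. For any other path, the transverse intersections of its graph with a general linear space persist when the path is perturbed. So its degree is no larger.

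(b) Take a generic $(s,x)$ with $s$ over $b$. Let $s'=F_N(s,x)$ lie over $b'$. Since $b'$ is generic, it equals $\tau b$ for some $\tau$.

The field $k(b')\cap k(s)$ contains $\sigma^N(\mathcal A)$. Hence $b'$ has transcendence degree at most $\dim\mathcal B-\operatorname{trdeg}\mathcal A$ over $k(s)$. By Lemma 1(c),
$$s'\text{ is generic in }Y_{b'}\text{ over }k(s,b').\tag{4}$$
Also, $s$ is generic in $Y$ over $k(b,x)$, which contains $b'$. Let $W$ be a suitable open part of the locus of $x$ over the algebraic closure of $k(b,b')$. Then $(u,s)\mapsto(s,w_u(s))$ is dominant.

(c) Let $J_b$ be the Albanese variety of $Y_b$. If $J_b\ne0$, a multiple of the Albanese map gives a nonconstant map $\psi_b:Y_b\dashrightarrow J_b$ defined over $k(b)$.

The path in (b) induces a group isomorphism $\iota:J_b\to J_{b'}$ over $k(b,x)$. Homomorphisms of abelian varieties are rigid, so $\iota$ is also defined over the algebraic closure of $k(b,b')$. The point $\iota^{-1}\psi_{b'}(s')$ of $J_b$ is defined over $k(s)(x)$. Abelian varieties contain no rational curves, so it is defined over $k(s)$.

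Hence $\psi_{b'}(s')$ is algebraic over $k(s,b')$. By (4), $\psi_{b'}$ is constant. So $J_b=0$. ∎

Section 4 deduces the following from Lemma 2.

**Proposition 4.** *There is a $\mathbb C$-subspace $V\subset K$, with $2\le\dim V<\infty$, such that each $w\in\Sigma$ satisfies $wV=\lambda_wV$ for some $\lambda_w\in K$. For elements of length zero, $wV=V$.*

*Proof of Proposition 3.* Choose points of $Y$, algebraic over $M$, at which evaluation identifies $V$ with $\mathbb C^j$. Since $V$ is stable under $\operatorname{Aut}(\mathbb C/M)$, the dual basis is defined over a finite extension of $M$. Galois descent then gives a basis $a_1,\dots,a_j\in L$.

Apply Proposition 4 to one step with a generic input $x$. Let $V_1$ and $V_2$ be the $M(x)$-spans of the $a_i$ and of the $\sigma(a_i)$. The proposition shows that $\bigcap_ia_i^{-1}\mathbb CV_2\ne0$. The fields $L(x)$ and $\mathbb C$ are linearly disjoint over $M(x)$, so $\bigcap_ia_i^{-1}V_2$ contains some $\lambda\neq0$. Then $\lambda V_1=V_2$ by dimension, which is (3). ∎

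## 4. Finding an Invariant Subspace

We attach a Lie algebra to $\Gamma$, show that slow growth forces it to have a useful finite-dimensional quotient, and build $V$ from that quotient.

### 4.1. Variation Fields

For a family $W$, a point $u\in W$ and a tangent vector $\xi$ at $u$, the *variation field* is the rational vector field
$$v=(Dw_u)^{-1}\,\partial_\xi w_u\in\operatorname{Der}_{\mathbb C}K.$$
It is the derivative at $u'=u$ of the self-maps $w_u^{-1}w_{u'}$ of $Y$. These maps belong to $\Gamma$ and fix the constants.

Let $\mathfrak g$ be the Lie algebra generated by all $\Gamma$-conjugates of variation fields. By Lemma 2(b), it spans $\operatorname{Der}_{\mathbb C}K$ over $K$.

**Lemma 3.** *There is a family $W$ whose variation fields, at a general $u$, have 3-jets spanning those of $\mathfrak g$ over $K$. Its powers have the same property.*

*Proof.* Let $E(W,u)$ be the $K$-span of the 3-jets of the variation fields at $u$. Choose $E=E(W,u)$ of maximal dimension, and let $w\in\Sigma$ correspond to $u$. For any other $(W',u')$, with corresponding element $w'$,
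$$E(WW',(u,u'))=E+wE(W',u').$$
Maximality gives $wE(W',u')\subset E$. Taking $(W',u')=(W,u)$ gives $wE=E$. So $E$ contains every $E(W',u')$. Applying this to $W'W$ gives $w'E=E$.

Thus $E$ is $\Gamma$-stable. By differentiation, it is stable under Lie derivatives along variation fields and their conjugates. It therefore contains the jets of all their iterated brackets. The maximal dimension is attained on a dense open subset of $W$, and of each power of $W$. ∎

### 4.2. Cartan's Alternative

Let $\Omega$ be an algebraic closure of $K$. It is abstractly isomorphic to $\mathbb C$, and derivations of $K$ extend uniquely to it. Let $\tilde\Gamma$ be the group of all extensions of elements of $\Gamma$ to $\Omega$.

Give $\mathfrak G=\Omega\otimes_{\mathbb C}\mathfrak g$ the $\Omega$-bilinear bracket. Its elements are vector fields that are regular at the tautological point of $Y(\Omega)$. Evaluation at that point is the surjection
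$$\operatorname{ev}:\mathfrak G\to\operatorname{Der}_{\mathbb C}\Omega,\qquad a\otimes v\mapsto av.$$
Put $\mathfrak G_0=\ker\operatorname{ev}$ and $\mathfrak G_{i+1}=\{\xi\in\mathfrak G_i:[\xi,\mathfrak G]\subset\mathfrak G_i\}$. Then $\mathfrak G_i$ consists of the fields with zero $i$-jet. It has finite codimension and is $\tilde\Gamma$-stable.

For a derivation $v$ of $\Omega$, write $\partial_v=v\otimes1$. For $v\in\mathfrak g$, put $\nabla_v=\partial_v+\operatorname{ad}v$. This is a derivation of the bracket, and
$$\operatorname{ev}(\nabla_v\xi)=[v,\operatorname{ev}\xi].\tag{5}$$
Hence $\nabla_v$ preserves every $\mathfrak G_i$.

Let $\mathfrak m$ be a maximal proper subalgebra of $\mathfrak G$ containing $\mathfrak G_0$, of codimension $r$. Complete $\mathfrak G$ with respect to the $\mathfrak G_i$. Let $\mathfrak i(\mathfrak m)$ be the largest ideal inside the closure of $\mathfrak m$, and let $\mathfrak P(\mathfrak m)$ be the quotient by it. Say that $\mathfrak m$ has *infinite type* if $\mathfrak P(\mathfrak m)$ is infinite-dimensional.

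We use the following classical results (Cartan, 1909; Guillemin & Sternberg, 1964; see also the introduction of Cantarini & Kac, 2006).

**Cartan's classification.** *$\mathfrak P(\mathfrak m)$ is realized as a closed transitive algebra of formal vector fields in $r$ variables, with isotropy subalgebra given by $\mathfrak m$. The realization is unique up to formal coordinates. In infinite type, it is one of the following standard algebras:*

- *all fields;*
- *the fields preserving a volume form or a symplectic form, exactly or up to a constant factor $(r\ge2)$;*
- *the contact fields $(r\ge3)$.*

*Each has a simple closed ideal of codimension at most one, which lies in every nonzero closed ideal. Each has exactly one maximal open subalgebra containing no nonzero ideal.*

The next lemma turns this formal quotient into an algebraic one.

**Lemma 4.** *Suppose $\mathfrak m$ has infinite type. Then there are a quotient $Z$ of a generically finite cover of $Y$, with $\dim Z=r$, and a family $W$ inducing birational maps $Z\dashrightarrow Z^\tau$, with the following property. The 3-jets of the variation fields on $Z$ span a bundle $E$ that does not depend on $u$ and is carried to $E^\tau$ by the family. At a general point, in suitable local coordinates, $E$ consists of the 3-jets of a standard algebra.*

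*Proof.* First, there are finitely many subalgebras of infinite type. All contain $\mathfrak G_0$, so their intersection is that of finitely many, say $\mathfrak m_1,\dots,\mathfrak m_p$. For any $\mathfrak m$ of infinite type, $\bigcap_l\mathfrak i(\mathfrak m_l)\subset\mathfrak i(\mathfrak m)$. The images of the $\mathfrak i(\mathfrak m_l)$ in $\mathfrak P(\mathfrak m)$ are thus closed ideals whose iterated bracket vanishes. They cannot all contain the simple ideal, so $\mathfrak i(\mathfrak m_l)\subset\mathfrak i(\mathfrak m)$ for some $l$. A closed ideal of infinite codimension in $\mathfrak P(\mathfrak m_l)$ is zero, so these two ideals are equal. Uniqueness gives $\mathfrak m=\mathfrak m_l$.

The spaces $\operatorname{ev}(\mathfrak m_l)$ therefore form a finite $\tilde\Gamma$-stable set of distributions. They define a subvariety of a union of Grassmann bundles, generically finite over $Y$, whose components are permuted by $\Gamma$. Let $Y'$ be the component corresponding to $\mathcal F=\operatorname{ev}(\mathfrak m)$, and put $K'=\mathbb C(Y')$.

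Near a general point, the maps $w_u^{-1}w_{u'}$ with $u'$ close to $u$ must preserve each of the finitely many distributions. Differentiating and conjugating gives $[\mathfrak g,\mathcal F]\subset\mathcal F$. By (5), each $\nabla_v$ preserves $\mathfrak m$.

Taking $\Omega$-linear combinations, $\partial_{\operatorname{ev}\eta}+\operatorname{ad}\eta$ preserves $\mathfrak m$ for every $\eta\in\mathfrak G$. Since $\mathfrak m$ is maximal and is not an ideal, it is its own normalizer. Consequently, for $e\in\operatorname{Der}_{\mathbb C}\Omega$,
$$\partial_e\mathfrak m\subset\mathfrak m\iff e\in\mathcal F.\tag{6}$$

Choose $v_1,\dots,v_r\in\mathfrak g$ forming a basis modulo $\mathfrak m$. Then $\mathfrak m$ is spanned by elements $v-\sum_ic_i(v)\otimes v_i$, with $v\in\mathfrak g$ and $c_i(v)\in K'$. The left side of (6) says exactly that $e$ kills every $c_i(v)$. So $\mathcal F$ is the annihilator of the field
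$$K_1=\{a\in K':\mathcal Fa=0\},$$
which must have transcendence degree $r$. Let $Z$ be a model of $K_1$.

The algebra $\mathfrak g$ preserves $K_1$, so it acts on $Z$. At the tautological point this action is transitive with isotropy $\mathfrak m$. Its closure is therefore a standard algebra. For 3-jets this is a constructible condition, so it also holds at general points of $Z(\mathbb C)$, with polynomial local coordinates.

Finally, take $W$ from Lemma 3. Its general members induce a single permutation of the components. After shrinking $W$ and taking a power, they fix $Y'$. They then preserve $\mathcal F$ and $K_1$, and so act on $Z$. Their variation fields span the 3-jets of $\mathfrak g$ on $Y$, hence also on $Z$. ∎

### 4.3. Stretching and Folding

**Lemma 5.** *No $\mathfrak m$ has infinite type.*

*Proof.* Suppose otherwise, and take $Z$ and $W$ from Lemma 4.

If $r=1$, the members of $W$ are isomorphisms of smooth projective curves. Their variation fields are then regular, and regular vector fields on such a curve span at most three dimensions. But $E$ has rank four. So $r\ge2$.

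*Step 1: prescribing 2-jets.* Let $G$ be the connected algebraic group of 2-jets at the origin that corresponds to the standard algebra. Its group of linear parts is one of the following:

- $GL_r$ or $SL_r$;
- $Sp_r$ or the conformal symplectic group;
- in the contact case, the maps that preserve the contact hyperplane, scale its symplectic form by some factor, and act on the quotient line by the same factor.

In every case, the normalizer of this linear group in $GL_r$ is its product with the scalars.

Take a general pair $(z,z')\in Z\times Z^\tau$, with standard coordinates at both points. Consider the $u$ with $w_u(z)=z'$, in the open set where $w_u$ is a local isomorphism at $z$ and the variation fields span $E_z$. The map sending $u$ to the 2-jet of $w_u$ has logarithmic derivative onto $\operatorname{Lie}G$. So the image of a component is a dense open subset of a coset of $G$. This coset normalizes $G$, because $w_u$ carries $E$ to $E^\tau$.

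The product of two dense open subsets of $G$ is all of $G$. We may choose $z$ and $z'$ so that the preceding paragraph applies both to $(z,z')$ for $W$ and to $(z',\tau^2z)$ for $W^\tau$. Replace $W$ by its square, and rename $\tau^2$ as $\tau$.

Now *every* 2-jet in a coset $\gamma G$ is realized by a member of $W$ sending $z$ to $\tau z$, where we use the conjugate coordinates at $\tau z$. Since $\gamma$ normalizes $G$, we may take its linear part to be a scalar $\kappa\in\mathbb C^\times$.

*Step 2: a saddle and a fold.* Order the coordinates so that $(z_1,z_2)$ is a conjugate pair in the symplectic and contact cases. Then $G$ contains the rotation $(z_1,z_2)\mapsto(-z_2,z_1)$ and the shears $z_2\mapsto z_2+cz_1^2$.

It also contains a one-parameter group $\operatorname{diag}(\varepsilon^{-e_1},\dots,\varepsilon^{-e_r})$, with nonzero integers $e_i$ and $e_1>0>e_2$. We use $(1,-1,\dots,1,-1)$ in the symplectic cases, $(2,-1,\dots,2,-1,1)$ in the contact case, and $(r-1,-1,\dots,-1)$ otherwise. Call coordinate $i$ *unstable* if $e_i>0$, and *stable* if $e_i<0$.

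Work over the algebraically closed field of Puiseux series in $\varepsilon$. Step 1 and the degree bounds remain valid there. For any integer $p$, the family contains a saddle $P$ and a fold $Q$:
$$\begin{aligned}
P(z)&=\kappa\,(\varepsilon^{-e_1}z_1,\dots,\varepsilon^{-e_r}z_r)+O(z^2),\\
Q(z)&=\kappa\,(-z_2-\varepsilon^{-p}z_1^2,\ z_1,\ z_3,\dots,z_r)+Q_2(z)+O(z^3).
\end{aligned}$$
Here $Q_2$ is quadratic, with coefficients in $\mathbb C$.

The maps are rational and regular at the origin. So their Taylor coefficients of degree $i$ have valuation at least $-c_Pi$ and $-c_Qi$, for some positive constants $c_P$ and $c_Q$. Choose $P$ first, then $p>2c_P$, then $Q$. Finally choose an integer $q>\max(p,3c_Q)$, large enough that both maps are regular wherever all coordinates have valuation at least $q$.

On that region, the $O(z^2)$ terms of $P$, the term $Q_2$ and the $O(z^3)$ terms of $Q$ all have valuation greater than $2q-p$. We call these the *error terms*.

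Put $m=q-p+1$. A *block* is $m$ saddles followed by one fold. Compose $j$ blocks, conjugating the successive maps by $1,\tau,\tau^2,\dots$ so that their domains match. Conjugation acts on the coefficients of Puiseux series. It preserves valuations and changes $\kappa$ to another nonzero constant. The composite is a member of $W^{j(m+1)}$.

*Step 3: counting orbits.* We count the orbits whose stable coordinates vanish at the start and whose unstable coordinates vanish at the end. Treating every intermediate point as an unknown gives a square system of equations.

In each block, call the points $z^0,\dots,z^m$. Substitute $z^l_i=\varepsilon^{\nu(l,i)}\zeta^l_i$, where
$$\nu(l,i)=\begin{cases}q+\min(m-l,\,m-1)&i\text{ unstable},\\ q+\min(l,\,m-1)&i\text{ stable}.\end{cases}$$
Scale the final point as the start of a further block. All these exponents lie between $q$ and $2q-p$. We now normalize the equations and reduce modulo positive powers of $\varepsilon$. The error terms disappear.

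Solve each saddle equation for $\zeta^l_i$ if $i$ is unstable, and for $\zeta^{l+1}_i$ if $i$ is stable. The reductions are
$$\zeta^l_i=\beta_{l,i}\,\zeta^{l+1}_i\quad(i\text{ unstable}),\qquad
\zeta^{l+1}_i=\beta_{l,i}\,\zeta^l_i\quad(i\text{ stable}),$$
with constants $\beta_{l,i}$. We have $\beta_{0,i}=0$ in the first case and $\beta_{m-1,i}=0$ in the second. Thus the unstable coordinates of $\zeta^0$ vanish, as do the stable coordinates of $\zeta^m$.

Let $\zeta'$ be the start of the next block. Divide the first fold equation by $\varepsilon^{2q-p}$ and the others by $\varepsilon^q$. The first two reduce to
$$\zeta_1'=-\kappa\big(\zeta_2^m+(\zeta_1^m)^2\big),\qquad\zeta_2'=\kappa\zeta_1^m.$$
For $i\ge3$, they reduce to $\zeta_i^m=0$ if $i$ is unstable, and to $\zeta_i'=0$ if $i$ is stable.

Together with the boundary conditions, these equations eliminate all unknowns except one $\zeta_1^m$ per block, subject to $(\zeta_1^m)^2=0$. So the reduced system has a single solution, of multiplicity $2^j$.

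The normalized equations lie in $\mathcal O[[\zeta]]$, where $\mathcal O=\mathbb C[[\varepsilon^{1/e}]]$ for some $e$. Together with $\varepsilon^{1/e}$, they form a system of parameters of this regular local ring, and hence a regular sequence. The quotient by the equations is therefore free of rank $2^j$ over $\mathcal O$. So the original system has at least $2^j$ isolated solutions, counted with multiplicity.

These are solutions of $r$ equations of bounded degree on the graph of the composite. If $W$ has length $\ell$, then (B1), (B2) and Lemma 2(a) give
$$2^j\le C\,\delta\big(j(m+1)\ell\big)\quad\text{for all }j.$$
This contradicts the slowness of $\delta$. ∎

### 4.4. Constructing the Subspace

*Proof of Proposition 4.* Choose any maximal proper subalgebra $\mathfrak m\supset\mathfrak G_0$. By Lemma 5, $\mathfrak i(\mathfrak m)$ is closed of finite codimension, so it contains some $\mathfrak G_i$. Let $\mathfrak J\subset\mathfrak m$ be the ideal of $\mathfrak G$ generated by this $\mathfrak G_i$.

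The ideal $\mathfrak J$ is stable under $\tilde\Gamma$, every $\nabla_v$ and every $\operatorname{ad}v$. Hence it is stable under every $\partial_v$. A subspace stable under all derivations of the scalars is defined over the constants, so $\mathfrak J=\Omega\otimes\mathfrak j$. Here $\mathfrak j$ is a $\Gamma$-stable ideal of finite codimension in $\mathfrak g$. Since $\mathfrak J\subset\mathfrak m$, the $K$-vector space
$$\mathcal N=\operatorname{Der}_{\mathbb C}K\,/\,K\mathfrak j$$
has some dimension $\rho\ge1$.

Enlarge $\mathfrak j$ to $\mathfrak g\cap K\mathfrak j$, which is still a $\Gamma$-stable ideal. The finite-dimensional Lie algebra $\mathfrak q=\mathfrak g/\mathfrak j$ then embeds in $\mathcal N$ and spans it over $K$. There are three cases.

*Case 1: $\dim\mathfrak q>\rho$.* The image of $\bigwedge^\rho\mathfrak q$ in the $K$-line $\bigwedge^\rho\mathcal N$ is $\Gamma$-stable. In a $K$-basis of $\mathcal N$ taken from $\mathfrak q$, some element of $\mathfrak q$ has a nonconstant coordinate. By Cramer's rule, the image has $\mathbb C$-dimension at least two.

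Identify the line with $K$ by means of a wedge of derivations of $L$ over $M$. This generator is fixed by all elements of length zero. The image becomes the required space $V$.

In the other two cases, $\mathcal N=K\otimes\mathfrak q$. The projection to $\mathcal N$ is then a $\Gamma$-equivariant rational 1-form $\theta$ with values in $\mathfrak q$. For $v\in\mathfrak g$, the value $\theta(v)$ is the constant class of $v$.

*Case 2: $\dim\mathfrak q=\rho$ and $\mathfrak q$ is not abelian.* Consider the linear differential equation
$$d\xi+[\theta,\xi]=0,\qquad\xi\in\Omega\otimes\mathfrak q.\tag{7}$$
We claim that it has a full set of solutions. Take a transitive family, fix a member $u_0$, and put $\phi_u=w_{u_0}^{-1}w_u\in\Gamma$. For $v\in\mathfrak g$, the class $\xi(u)=\theta((\phi_u)_*v)$ depends rationally on $u$. Differentiating in $u$ gives
$$\partial\xi=-[\theta(e),\xi],\qquad e=(\partial\phi_u)\circ\phi_u^{-1}\in\mathfrak g.$$
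For a general $s$, the point $\phi_u(s)$ moves with velocity $e$. So these classes form a fundamental matrix for the pullback of (7) under the dominant map $u\mapsto\phi_u(s)$. Restricting to a general subvariety that is generically finite over $Y$ proves the claim.

The coordinates of the solutions of (7) span a finite-dimensional $\tilde\Gamma$-stable space $V_0\subset\Omega$. It contains a nonconstant element $a$, since otherwise (7) would make $\mathfrak q$ abelian.

Let $V$ be the intersection of $K$ with the span of all products of at most $[K(a):K]$ elements of $V_0$. This space is finite-dimensional and $\Gamma$-stable. All conjugates of $a$ over $K$ lie in $V_0$, so $V$ contains $1$ and the coefficients of the minimal polynomial of $a$. One of these coefficients is nonconstant.

*Case 3: $\dim\mathfrak q=\rho$ and $\mathfrak q$ is abelian.* For $v,v'\in\mathfrak g$ we have $d\theta(v,v')=-\theta([v,v'])=0$. So the components of $\theta$ span a nonzero $\Gamma$-stable space $\Theta$ of closed rational 1-forms.

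By Lemma 2(c), the first cohomology of any smooth affine open subset of $Y$ is spanned by logarithmic derivatives of units. The algebraic de Rham theorem (Grothendieck, 1966) then writes every closed rational 1-form as
$$da+\sum_ic_i\,\frac{da_i}{a_i},\qquad a\in K,\ a_i\in K^\times,\ c_i\in\mathbb C.$$
Taking residues shows that the exact part and the logarithmic part are unique.

If some form in $\Theta$ has a nonzero exact part, let $V$ consist of all $a$ for which $da$ is the exact part of a form in $\Theta$. This space is finite-dimensional and $\Gamma$-stable, and it properly contains the constants.

Otherwise $\Theta\subset\mathbb C\otimes(K^\times/\mathbb C^\times)$. The group $K^\times/\mathbb C^\times$ is free abelian, since it embeds in a group of divisors. Let $\Lambda$ be its smallest saturated subgroup with $\Theta\subset\mathbb C\otimes\Lambda$. It is a nonzero $\Gamma$-stable lattice of finite rank.

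The degree of the polar divisor, on the normalized projective closure of $Y$, defines a norm on $\Lambda$. If $w\in\Sigma$ has length $\ell$, then Lemma 2(a) and (B2) give $\|w^j\|\le C\delta(j\ell)$. Since $\delta$ is slow, all eigenvalues of $w$ on $\Lambda$ have modulus at most one.

We finish with Burnside's trace argument. Restrict $\Sigma$ to a minimal nonzero stable subspace of $\mathbb Q\otimes\Lambda$. There it spans a simple algebra, whose trace form is nondegenerate. Choose a basis $w_1,\dots,w_p$ of this algebra from $\Sigma$. The action of any $w\in\Sigma$ is determined by the traces $\operatorname{tr}(ww_i)$, which are bounded integers. So $\Sigma$ acts on the subspace through a finite set.

Some nonconstant function therefore has a finite orbit modulo constant factors. Let $V$ be the span of that orbit and $1$. ∎

## 5. Future Work

For reachable rational RNNs and exact arithmetic, stacks of input-dependent LDS already contain everything that can be parallelized. Several questions remain. Our proof bounds the number of layers but not their widths, and it does not give an efficient procedure for finding them. It does not say when the layers can be made diagonal or time-invariant, as in the fastest implementations. It also does not cover approximate evaluation, or cells with transcendental activations such as $\tanh$. The folding argument is local, so it may be useful for such cells once a substitute for the degree is found.
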